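# Sharp convergence rates of model-free Q-learning for linear discrete-time zero-sum games with application to H-infinity control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Tamimi, Lewis, and Abu-Khalaf proved that Q-learning for linear quadratic zero-sum games, started from zero and with exact least-squares steps, converges to a solution $P$ of the game algebraic Riccati equation (GARE). This paper determines the worst-case speed of that algorithm. Suppose that the state weight $R$ is positive definite, that $P\le\kappa R$ with $\kappa>1$, and that the attenuation level $\gamma$ exceeds the optimal level $\gamma_*$. Then, in every dimension, the relative error after $i$ iterations is at most $\rho^{2i}/\delta$, where $\delta=1-\gamma_*^2/\gamma^2$ and $\rho=1-1/(\kappa+\sqrt{\kappa(\kappa-1)/\delta})$. For $0<\delta<1$ the number $\rho$ cannot be lowered. A second bound needs no margin, only a nonnegative GARE solution satisfying the usual concavity condition. With $n$ states, it reduces a finite relative error at iteration $j$ by the factor $n^2j/i$ at iteration $i$. For $j=1$ the exact worst-case factor is found. Under the assumptions of the first bound, we also find the exact threshold on the relative error that can be tolerated in the critic updates. The results give iteration counts for H-infinity controller design.

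*Keywords:* Q-learning; Zero-sum games; Approximate dynamic programming; $H_\infty$ control; Riccati recursion; Convergence rate

## 1. Introduction

This paper studies how many iterations Q-learning needs to solve the discrete-time linear quadratic zero-sum game of $H_\infty$ control (Başar & Bernhard, 1995). The algorithm is that of Al-Tamimi, Lewis, and Abu-Khalaf (2007). They showed that it reproduces the Riccati recursion without using the plant matrices, and deduced its convergence from Stoorvogel and Weeren (1994). Their main theorem gives no rate, and it requires every least-squares problem to be solved exactly.

Many related schemes have appeared since. Kiumarsi, Lewis, and Jiang (2017) gave an off-policy method, Rizvi and Lin (2018) treated output feedback, and Luo, Yang, and Liu (2021) related policy iteration Q-learning to Newton's method. Zhang, Yang, and Başar (2019) and Cui, Başar, and Jiang (2023) proved rates for nested policy optimization. Lee (2026) proved linear convergence of a single-loop relative of value iteration, for a positive definite state weight and a stabilizing solution, with constants depending on the plant.

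For the Riccati recursion itself, it is classical that the asymptotic rate is governed by the spectral radius of the saddle-point closed loop. That radius is unknown to the learner, and it may tend to one as $\gamma$ decreases to its optimal value. Convergence may then become sublinear; see Guo and Lancaster (1999) for a closely related matrix iteration. Global estimates are available for one player (Lincoln & Rantzer, 2006; Del Moral & Horton, 2022; Lee, 2022), and contraction has been proved for small risk sensitivity (Levy & Zorzi, 2016). We know of no earlier sharp worst-case bound for the game that covers all attainable attenuation levels.

We prove two such bounds for the unmodified algorithm (Theorems 1 and 2).

* For $R>0$ and $\gamma>\gamma_*$, relative accuracy $\varepsilon$ is reached within $(\kappa/\sqrt\delta)\ln(1/(\delta\varepsilon))$ iterations, rounded up, in any dimension. The underlying ratio $\rho^2$ is the exact worst case.
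* If the GARE has a nonnegative solution satisfying the concavity condition, the relative error is $O(1/i)$. The factor by which it shrinks depends only on the number of states and the iteration counts. The solution need not be stabilizing, and $R$ may be singular.

Theorem 3 extends the first bound to inexact critic updates. The paper ends with guarantees for the learned controller and an application to an F-16 autopilot.

## 2. Q-function setup for the linear quadratic zero-sum game

Consider the system

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_k\in\mathbb R^n,$$

with stage cost $x^\top Rx+u^\top u-\gamma^2w^\top w$, where $R\ge0$ and $\gamma>0$. The control $u$ minimizes and the disturbance $w$ maximizes. Put

$$F=[A\ \ B\ \ E],\qquad G=\operatorname{diag}(R,I,-\gamma^2I),\qquad D=BB^\top-\gamma^{-2}EE^\top .$$

A quadratic Q-function is a form $z^\top Hz$ in $z=[x^\top\ u^\top\ w^\top]^\top$. If $H_{uu}>0$ and $H_{ww}<0$, it has a unique saddle point $u=Lx$, $w=Kx$, and

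$$\min_u\max_w z^\top Hz=x^\top\operatorname{val}(H)\,x,\qquad \operatorname{val}(H)=[I\ \ L^\top\ \ K^\top]H[I\ \ L^\top\ \ K^\top]^\top .$$

The map $\operatorname{val}$ preserves the semidefinite order and is positively homogeneous.

Call $X$ *admissible* at level $\gamma$ if $X\ge0$ and the concavity condition $\gamma^2I-E^\top XE>0$ holds. For such $X$, the matrix inversion lemma gives

$$\mathcal T(X):=\operatorname{val}(G+F^\top XF)=R+A^\top X(I+DX)^{-1}A. \tag{1}$$

If $X=U^\top U$, admissibility implies $I+UDU^\top>0$, and

$$\mathcal T(X)=R+A^\top U^\top(I+UDU^\top)^{-1}UA\ \ge R. \tag{2}$$

The GARE is the equation $X=\mathcal T(X)$.

**Standing assumption.** The GARE has an admissible solution at level $\gamma$.

Let $\gamma_*$ be the infimum of the levels at which this holds. For $R>0$ it is the optimal $L_2$ gain achievable by stabilizing state feedback (Başar & Bernhard, 1995, Chapter 3). When $\gamma>\gamma_*$ and $\kappa>1$, define

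$$\delta=1-\frac{\gamma_*^2}{\gamma^2},\qquad r=\sqrt{1-\frac1\kappa},\qquad \rho=1-\frac1{\kappa+\sqrt{\kappa(\kappa-1)/\delta}}. \tag{3}$$

The number $\rho$ decreases strictly with $\delta$ and equals $r$ at $\delta=1$. If $\delta=\eta/(1+\eta)$ with $\eta>0$, then

$$\eta(\rho^2-r^2)=(\kappa-1)(1-\rho)^2. \tag{4}$$

Indeed, with $\tau=1/(1-\rho)$, Eq. (4) reads $(\tau-\kappa)^2=\kappa(\kappa-1)/\delta$.

For integers $m\ge1$, define also

$$\pi_n(m)=\prod_{l=1}^n\frac{m-l}{m+l-1}. \tag{5}$$

This vanishes for $m\le n$. For $m>n$, the $l$th factor is positive and at least $1-(2l-1)/m$. Hence $\pi_n(m)\ge1-n^2/m$ for all $m$.

## 3. Convergence rates of the model-free Q-learning algorithm

### 3.1. The algorithm and its error

The algorithm of Al-Tamimi et al. (2007) starts from $H_0=0$, $L_0=0$, $K_0=0$ and $P_0=0$. Given $P_i$, it fits a symmetric $H_{i+1}$ by least squares to the equations

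$$z_k^\top H_{i+1}z_k=z_k^\top Gz_k+x_{k+1}^\top P_ix_{k+1}$$

along measured transitions. The saddle point of $H_{i+1}$ gives $L_{i+1}$, $K_{i+1}$ and $P_{i+1}=\operatorname{val}(H_{i+1})$. As in that paper, we assume enough excitation for the matrices $z_kz_k^\top$ to span the symmetric matrices. The fit is then exact and unique, so

$$H_{i+1}=G+F^\top P_iF,\qquad P_{i+1}=\mathcal T(P_i). \tag{6}$$

The first lemma is classical.

**Lemma 1.** *Let $X$ be an admissible GARE solution at some level $\gamma_0\le\gamma$. Then the iteration (6) at level $\gamma$ is well defined, and $P_i$ increases to a limit $P\le X$. This limit is the least admissible solution at level $\gamma$.*

**Proof.** Every matrix between $0$ and $X$ is admissible at level $\gamma$. Raising the level lowers $G$, so $\mathcal T(X)\le X$. Monotonicity gives $0=P_0\le P_1\le\dots\le X$, and the limit is a fixed point by continuity. Taking $\gamma_0=\gamma$ gives the last claim. □

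From now on $P$ denotes this limit, and $H=G+F^\top PF$. We measure the error by

$$e_i=\min\{e\ge0:\ P\le(1+e)P_i\},$$

with $e_i=\infty$ if the set is empty. This quantity is independent of the state coordinates. Since $P_1=R$, the bound $P\le\kappa R$ means $e_1\le\kappa-1$. By (6),

$$0\le H-H_{i+1}=F^\top(P-P_i)F\le e_i\,(H_{i+1}-G). \tag{7}$$

The gains $L_{i+1}$ and $K_{i+1}$ are smooth functions of $P_i$ on the compact order interval $[0,P]$, so they inherit the rate of $P_i$.

*Normalization.* Let $X\ne0$ be an admissible solution, and write $X=U^\top U$ with $U$ of full row rank. By (2), $\ker U\subset\ker R\cap\ker UA$. Thus $UA=\bar AU$ and $R=U^\top\bar RU$ for some $\bar A$ and some $\bar R\ge0$. The game with data $(\bar A,UB,UE,\bar R)$ satisfies $\mathcal T(U^\top ZU)=U^\top\bar{\mathcal T}(Z)U$ for $0\le Z\le I$. It has the admissible solution $I$, and $P_i=U^\top\bar P_iU$.

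We may therefore assume $X=I$, in dimension at most $n$. If $R>0$, this is only a change of coordinates. The case $X=0$ is trivial.

When $I$ is an admissible solution, put

$$N=I+D>0,\quad C=N^{-1}A,\quad \Omega=N^{-1}-CC^\top,\quad \Gamma_i=\sum_{k=0}^{i-1}C^k\Omega(C^k)^\top .$$

The matrix $C$ is the saddle-point closed loop $A+BL+EK$ of this solution. The GARE becomes

$$A^\top C=C^\top NC=I-R. \tag{8}$$

Hence $\|N^{1/2}C\|\le1$, which gives $\Omega\ge0$.

Gramian formulas for Riccati errors are well known (Hassibi, Sayed, & Kailath, 1999; Del Moral & Horton, 2022). The form below is useful because $\Omega$ is nonnegative even though $D$ is indefinite.

**Lemma 2.** *Let $I$ be an admissible solution. For $e\ge0$,*

$$I\le(1+e)P_i\iff C^i(C^i)^\top\le e\,\Gamma_i. \tag{9}$$

*If moreover $P=I$, then $\Gamma_n>0$ and all eigenvalues of $C$ lie in the closed unit disc.*

**Proof.** Put $\Delta_i=I-P_i$ and $S=I-N^{-1}$, so that $I+DP_i=N(I-S\Delta_i)$. By (1),

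$$\Delta_{i+1}=A^\top\big[N^{-1}-P_i(I+DP_i)^{-1}\big]A=C^\top\Delta_i(I-S\Delta_i)^{-1}C. \tag{10}$$

Let $V_i=\Gamma_i+C^i(C^i)^\top$. We show by induction that

$$V_i>0,\qquad \Delta_i=(C^i)^\top V_i^{-1}C^i .$$

This holds at $i=0$. For the induction step, note that

$$V_{i+1}=\Gamma_i+C^iN^{-1}(C^i)^\top=V_i-C^iS(C^i)^\top .$$

The first expression shows that $\ker V_{i+1}=\ker V_i=\{0\}$. The second gives $V_{i+1}V_i^{-1}C^i=C^i(I-S\Delta_i)$. Substitution in (10) completes the induction.

Now $I\le(1+e)P_i$ is equivalent to $\|V_i^{-1/2}C^i\|^2\le e/(1+e)$. This is equivalent to $(1+e)C^i(C^i)^\top\le eV_i$, which proves (9).

Suppose $P=I$, so that $e_i\to0$. For large $i$ we have $0<V_i\le(1+e_i)\Gamma_i$. The Cayley–Hamilton theorem then gives $\Gamma_n>0$. If $C^\top v=\lambda v$ with $v\ne0$ and $|\lambda|>1$, then (9) gives

$$\|v\|^2\le e_i\,\frac{v^*\Omega v}{|\lambda|^2-1}\to0,$$

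a contradiction. □

**Remark 1.** If $(A,R)$ is detectable and an admissible solution $X$ has a Schur stable closed loop, then $P=X$. To see this, normalize $X=I$. If $\Gamma_n$ were singular, there would be $v\ne0$ with $C^\top v=\lambda v$, $|\lambda|<1$ and $\Omega v=0$. Then $v=\lambda Av$, and (8) gives $Rv=0$. The preimage of the span of $v$ under $U$ would carry the unstable unobservable mode $1/\lambda$. Thus $\Gamma_n>0$, and (9) gives $P_i\to X$.

If in addition $R>0$, then $\gamma>\gamma_*$. Indeed, by (10) the derivative of $\mathcal T$ at $P$ is $\Delta\mapsto C^\top\Delta C$, so the implicit function theorem continues the solution to nearby levels.

### 3.2. Two estimates for the closed loop

The first estimate converts the attenuation margin into decay of the saddle-point trajectory. Its proof tests the Riccati equation at a lower level with an exponentially weighted trajectory. Exponential weights of this kind go back to Combes and Thomas (1973), and a similar square-root law holds for inverses of band matrices (Demko, Moss, & Smith, 1984).

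**Lemma 3.** *Let $R>0$, $\gamma>\gamma_*$ and $P=I\le\kappa R$ with $\kappa>1$. Then $\|C^k\|^2\le\rho^{2k}/\delta$ for all $k\ge0$.*

**Proof.** For admissible $X>0$ we have $X^{-1}+D>0$ and $\mathcal T(X)=R+A^\top(X^{-1}+D)^{-1}A$. The matrix inversion lemma gives

$$x^\top\mathcal T(X)^{-1}x=\min_p\big\{(x-A^\top p)^\top R^{-1}(x-A^\top p)+p^\top(X^{-1}+D)p\big\}. \tag{11}$$

Fix $\gamma_0\in(\gamma_*,\gamma)$. Put $\eta=\gamma^2/\gamma_0^2-1$ and $\delta_0=\eta/(1+\eta)$. Let $\rho_0$ be given by (3) with $\delta_0$ in place of $\delta$, and put $s=1/\rho_0$.

Let $Z$ be the inverse of the least admissible solution at level $\gamma_0$. Lemma 1 gives $0<Z\le I$. At that level, $D$ is replaced by

$$D_0=(1+\eta)D-\eta BB^\top\le(1+\eta)D .$$

Apply (11) at level $\gamma_0$ with $p=sCx$. By (8),

$$x-A^\top p=\big(sR-(s-1)I\big)x,\qquad C^\top DC=I-R-C^\top C.$$

Therefore

$$Z\le s^2R-2s(s-1)I+(s-1)^2R^{-1}+s^2C^\top ZC+(1+\eta)s^2(I-R-C^\top C).$$

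In terms of $M=(1+\eta)I-Z$, this is

$$s^2C^\top MC-M\le(s-1)^2(R^{-1}-I)+\eta s^2(I-R)-\eta I .$$

Since $R\ge I/\kappa$, the right-hand side is at most

$$\big[(\kappa-1)(s-1)^2+\eta s^2r^2-\eta\big]I,$$

which is zero by (4). Thus $C^\top MC\le\rho_0^2M$. Since $\eta I\le M\le(1+\eta)I$, we obtain $\|C^k\|^2\le\rho_0^{2k}/\delta_0$. Let $\gamma_0\downarrow\gamma_*$. □

The second estimate uses only that the spectrum lies in the closed unit disc. It is a discrete counterpart of the endpoint inequalities for exponential sums due to Kós (2008) and to Denisov and Erdélyi (see Erdélyi, 2017, who suggested that polynomials are extremal). We need the exact discrete constant, so we include a proof. It uses standard facts on orthogonal polynomials (Simon, 2005); the relations (13) below are closely related to a formula of Khrushchev (2001).

Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ be the inner product and norm of $L^2$ on the unit circle with normalized measure, linear in the first argument.

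**Lemma 4.** *Let $f(z)=\prod_{l=1}^n(z-\lambda_l)$ with all $|\lambda_l|\le1$. For $m>n$, let $\mu_m$ be the least value of $\|p\|_2^2$ over monic multiples $p$ of $f$ of degree $m-1$. Then $\mu_m\le1/\pi_n(m)$, with equality for $f=(z-1)^n$.*

**Proof.** *Step 1: orthogonal polynomials.* Put $h=m-1-n$ and $\langle p,q\rangle=(fp,fq)$. Let $\mathcal P_h$ be the polynomials of degree at most $h$, with $\mathcal P_{-1}=\{0\}$. Write the minimizer as $\sqrt{\mu_m}\,f\varphi$. Then $\varphi\in\mathcal P_h$ is a unit vector for $\langle\cdot,\cdot\rangle$ and is orthogonal to $\mathcal P_{h-1}$.

The reversed polynomial $\psi(z)=z^h\overline{\varphi(1/\bar z)}$ is orthogonal to $z\mathcal P_{h-1}$, and $|\psi|=|\varphi|$ on the circle. The zeros of an orthogonal polynomial on the circle lie in the open disc (Simon, 2005, Theorem 1.7.1), so $|\varphi|\le|\psi|$ on the closed disc.

Put $\beta=\langle z\varphi,\psi\rangle$. The polynomial $z\varphi-\beta\psi$ is orthogonal to $\mathcal P_h$, and hence

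$$\mu_{m+1}=(1-|\beta|^2)\mu_m. \tag{12}$$

*Step 2: identities at a zero.* Let $\lambda$ be a zero of $f$ and put $g=1/(z-\lambda)$. This function has finite norm because $fg$ is a polynomial. Define

$$a=\varphi(\lambda),\quad b=\psi(\lambda),\quad c=\langle g,\varphi\rangle,\quad d=\langle zg,\psi\rangle .$$

For $p\in\mathcal P_h$ we have $(p-p(\lambda))g\in\mathcal P_{h-1}$. Thus $\langle gp,\varphi\rangle=p(\lambda)c$ and $\langle zgp,\psi\rangle=p(\lambda)d$. We claim that

$$bd=1+\lambda ac,\qquad |a|\le|b|,\qquad |c|\le|d|. \tag{13}$$

The first relation follows from $\langle zg\psi,\psi\rangle=\langle zg\varphi,\varphi\rangle$ and $zg=1+\lambda g$. The second was noted in Step 1. The third follows by comparing

$$|c|^2=\operatorname{dist}(g,\mathcal P_{h-1})^2-\operatorname{dist}(g,\mathcal P_h)^2$$

with

$$|d|^2=\operatorname{dist}(zg,z\mathcal P_{h-1})^2-\operatorname{dist}(zg,\mathcal P_h)^2=\operatorname{dist}(g,\mathcal P_{h-1})^2-|\lambda|^2\operatorname{dist}(g,\mathcal P_h)^2 .$$

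Let a subscript $l$ refer to the zero $\lambda_l$. The operator $\partial=z\,\mathrm d/\mathrm dz$ is symmetric for $(\cdot,\cdot)$, so

$$(\partial(fz\varphi),f\psi)=(fz\varphi,\partial(f\psi)).$$

We have $\partial f=f\sum_l zg_l$. Both $\partial(z\varphi)-(h+1)z\varphi$ and $\partial\psi$ belong to $z\mathcal P_{h-1}$, which is orthogonal to $\psi$ and to $z\varphi$. The left side is therefore $(h+1)\beta+\sum_l(\beta+\lambda_la_ld_l)$, and the right side is $\sum_l\overline{b_lc_l}$. Hence

$$m\beta=\sum_{l=1}^n\big(\overline{b_lc_l}-\lambda_la_ld_l\big). \tag{14}$$

*Step 3: the worst zeros.* The number $\mu_m$ is the minimum of a strictly convex quadratic whose coefficients are smooth in $(\lambda_1,\dots,\lambda_n)$. It is therefore smooth, and it can be differentiated with the minimizing cofactor of $f$ held fixed. Its derivative when one zero $\lambda$ moves in a direction $\xi\in\mathbb C$ is

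$$-2\mu_m\operatorname{Re}\big(\xi\langle g\varphi,\varphi\rangle\big)=-2\mu_m\operatorname{Re}(\xi ac).$$

Take a point of the closed polydisc at which $\mu_m$ attains its maximum $\bar\mu_m$. By (13), both $|bc|$ and $|\lambda ad|$ are at most $|bd|$. For each zero there are two cases.

* If $|\lambda|<1$, stationarity gives $ac=0$. Then $bd=1$, and one of $bc$ and $\lambda ad$ vanishes.
* If $|\lambda|=1$, tangential stationarity shows that $\lambda ac$ is real. Since $\operatorname{Re}(\lambda g)=-1/2$ on the circle, $\lambda ac=-1/2$ and $bd=1/2$.

In both cases the summand in (14) has modulus at most one. So $|\beta|\le n/m$ at this point, and (12) gives $\bar\mu_{m+1}\ge(1-n^2/m^2)\bar\mu_m$. By (5), $\pi_n(m)=(1-n^2/m^2)\pi_n(m+1)$. Thus $\pi_n(m)\bar\mu_m$ is nondecreasing in $m$.

*Step 4: the limit.* For an integer $t\ge2$, put $t_l=t^{l-1}$ and

$$p(z)=\prod_{l=1}^n\Big(z^{t_l(t-1)}-\frac1{t-1}\sum_{k=0}^{t-2}\lambda_l^{t_l(t-1-k)}z^{t_lk}\Big).$$

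The $l$th factor vanishes at $\lambda_l$, so $p$ is a monic multiple of $f$. Uniqueness of expansions in base $t$ gives $\|p\|_2^2\le(1+1/(t-1))^n$. Since $\bar\mu_m\ge1$ is nonincreasing, it tends to one. Also $\pi_n(m)\to1$, so Step 3 gives $\pi_n(m)\bar\mu_m\le1$.

For $f=(z-1)^n$, the numbers $a,b,c,d$ are real and $a=b$. Each summand in (14) then equals $ac-bd=-1$. Hence $|\beta|=n/m$ for every $m$, so $\pi_n(m)\mu_m$ is constant and equals its limit, one. □

**Lemma 5.** *Let $f=\sum_lf_lz^l$ be as in Lemma 4, and let a scalar sequence satisfy $\sum_lf_ly_{k+l}=0$ for all $k\ge0$. Then, for $m\ge1$,*

$$\sum_{k=0}^{m-2}|y_k|^2\ \ge\ \pi_n(m)\sum_{k=0}^{m-1}|y_k|^2. \tag{15}$$

*For each $m$, equality holds for some $y_k=q(k)$, where $q$ is a real polynomial of degree less than $n$ and $q(m-1)\ne0$.*

**Proof.** For $m\le n$ the inequality is trivial, and equality holds for $q(k)=\prod_{l=0}^{m-2}(k-l)$.

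For $m>n$, let $p$ be the minimizer in Lemma 4. Then $\sum_kp_ky_k=0$, and the Cauchy–Schwarz inequality gives

$$|y_{m-1}|^2\le(\mu_m-1)\sum_{k=0}^{m-2}|y_k|^2 .$$

Together with Lemma 4 this proves (15).

For $f=(z-1)^n$, the minimizer $p$ is real. Put $y_k=p_k$ for $k<m-1$ and $y_{m-1}=1-\mu_m$. This vector is orthogonal to $p$ and to all multiples of $f$ of lower degree. Its $n$th differences therefore vanish, so it is given by a polynomial of degree less than $n$. The two sums in (15) equal $\mu_m-1$ and $\mu_m(\mu_m-1)$, which gives equality. □

### 3.3. Rates of the zero-sum game Q-learning

We can now prove the main theorem.

**Theorem 1.** *Assume that the GARE has an admissible solution. Then the Q-learning iteration (6), started from zero, converges to $H=G+F^\top PF$, where $P$ is the least admissible solution. Its error satisfies (7) and the following bounds.*

*(a) If $R>0$, $\gamma>\gamma_*$ and $P\le\kappa R$ with $\kappa>1$, then for all $i\ge1$,*

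$$e_i\le\frac{\kappa-1}{\delta\sum_{k=0}^{i-1}\rho^{-2k}}, \tag{16}$$

*and consequently*

$$0\le P-P_i\le\frac{\rho^{2i}}{\delta}\,P\le\frac1\delta\exp\!\Big(-\frac{i\sqrt\delta}{\kappa}\Big)P. \tag{17}$$

*(b) For any $R\ge0$, and with no margin assumed, $e_n$ is finite. Whenever $1\le j\le i$ and $e_j$ is finite,*

$$e_i\le\Big(1-\prod_{m=i-j+1}^{i}\pi_n(m)\Big)e_j\le\frac{n^2j}{i}\,e_j. \tag{18}$$

*In particular, if $R>0$, then $e_i\le(1-\pi_n(i))\,e_1\le n^2e_1/i$.*

**Proof.** Convergence follows from Lemma 1. Normalize $P=I$.

(a) By (9), $CC^\top\le(\kappa-1)\Omega$. For $0\le k<i$, Lemma 3 then gives

$$\delta\rho^{-2k}C^i(C^i)^\top\le C^{i-k}(C^{i-k})^\top\le(\kappa-1)\,C^{i-k-1}\Omega(C^{i-k-1})^\top .$$

Summing over $k$ and applying (9) proves (16).

Since $\rho\ge r$, we have $(\kappa-1)(\rho^{-2}-1)\le1$. Thus (16) gives $e_i\le\rho^{2i}/(\delta(1-\rho^{2i}))$, and so $e_i/(1+e_i)\le\rho^{2i}/\delta$. This is the first upper bound in (17). The second follows from $1-\rho\ge\sqrt\delta/(2\kappa)$.

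(b) Lemma 2 gives $\Gamma_n>0$, so $e_n<\infty$. Let $f$ be the characteristic polynomial of $C$, multiplied by a power of $z$ to have degree $n$. Its zeros lie in the closed unit disc by Lemma 2.

For any vector $v$, apply Lemma 5 to each component of $y_k=\Omega^{1/2}(C^\top)^kv$ and add the results. This gives

$$\Gamma_{m-1}\ge\pi_n(m)\,\Gamma_m,\qquad m\ge1 .$$

Hence

$$C^i(C^i)^\top\le e_j\,C^{i-j}\Gamma_j(C^{i-j})^\top=e_j(\Gamma_i-\Gamma_{i-j})\le e_j\Big(1-\prod_{m=i-j+1}^i\pi_n(m)\Big)\Gamma_i .$$

By (9), this is the first inequality in (18).

The second is trivial if $i\le n^2j$. Otherwise $i-j+1>n^2$, and the product is at least $\prod_{m=i-j+1}^i(1-n^2/m)$. This is the probability that $j$ draws without replacement from $i$ objects avoid $n^2$ marked objects. By the union bound it is at least $1-n^2j/i$. □

At $\delta=1$ the ratio $\rho^2$ equals $1-1/\kappa$, a form familiar from one-player value iteration (Lincoln & Rantzer, 2006). The next theorem shows that the dependence on the margin in (a) and on the dimension in (b) are both unavoidable.

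**Theorem 2.** *Fix $\gamma>0$ and $\kappa>1$.*

*(a) For each $\delta\in(0,1)$ there is a scalar game with $R>0$, $P=\kappa R$ and margin $\delta$ such that*

$$e_i=\frac{\kappa-1}{\sum_{k=0}^{i-1}\rho^{-2k}}\qquad\text{for all } i\ge1 .$$

*Thus $\rho$ cannot be lowered, and (16) is attained up to the factor $1/\delta$.*

*(b) Fix $n,i\ge1$. Over games with $n$ states, $R>0$, $P=\kappa R$, a Schur stable saddle-point closed loop and any numbers of inputs, the supremum of $e_i/e_1$ is exactly $1-\pi_n(i)$.*

**Proof.** (a) Take

$$R=1/\kappa,\qquad A=r^2/\rho,\qquad B=0,\qquad E=\gamma\sqrt{1-r^2/\rho^2}.$$

Then $0<A<1$, $N=r^2/\rho^2$ and $C=\rho$. Eq. (8) holds, so $1$ is an admissible solution. Since $\Omega=\rho^2/(\kappa-1)$, Lemma 2 gives $P=1$ and the stated value of $e_i$.

It remains to check the margin. Put $\gamma_0=\gamma\sqrt{1-\delta}$. By (4),

$$\gamma_0^{-2}E^2=1-\frac{r^2}{\rho^2}+(\kappa-1)\Big(\frac1\rho-1\Big)^2=\kappa(1-A)^2 .$$

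Hence $\gamma_0=\sqrt R\,E/(1-A)$, which is the open-loop $L_2$ gain. Since $B=0$, this gain is $\gamma_*$.

(b) Let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $0<\sigma<1$ and $t>0$, put

$$C^\top=\sigma(I+tJ),\qquad N=r^2(CC^\top)^{-1}.$$

Choose $0<\nu<\min\{1,\lambda_{\min}(N)\}$, and take

$$R=I/\kappa,\qquad A=NC,\qquad B=(N-\nu I)^{1/2},\qquad E=\gamma\sqrt{1-\nu}\,I .$$

Then $I+D=N$ and (8) holds, so $I$ is an admissible solution. Its closed loop $C$ is Schur stable, and $\Omega=CC^\top/(\kappa-1)>0$. Lemma 2 gives $P=I$, $e_1=\kappa-1$ and

$$\frac{e_i}{e_1}=\max\frac{\|y_{i-1}\|^2}{\sum_{k=0}^{i-1}\|y_k\|^2},$$

where the maximum is over nonzero solutions of $y_{k+1}=C^\top y_k$.

Let $q$ attain equality in (15) for $m=i$, and let $\nabla$ be the forward difference. One such solution is

$$y_k=\sigma^k\big[q(k),\ t^{-1}\nabla q(k),\ \dots,\ t^{1-n}\nabla^{n-1}q(k)\big]^\top .$$

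As $\sigma\to1$ and $t\to\infty$, its quotient tends to $1-\pi_n(i)$. Theorem 1(b) supplies the matching upper bound. □

### 3.4. Inexact critic updates

Suppose now that the least-squares problems are solved only approximately. Put $\hat G=\operatorname{diag}(R,I,\gamma^2I)$ and consider

$$\hat H_{i+1}=G+F^\top\hat P_iF+\Xi_i,\qquad \hat P_{i+1}=\operatorname{val}(\hat H_{i+1}),\qquad \hat P_0=0. \tag{19}$$

The errors $\Xi_i$ are arbitrary symmetric matrices with $-\varepsilon\hat G\le\Xi_i\le\varepsilon\hat G$.

**Theorem 3.** *Under the assumptions of Theorem 1(a), put $\varepsilon_*=\delta/(2-\delta)$. If $0\le\varepsilon<\varepsilon_*$, then (19) is well defined, and for all $i\ge1$,*

$$\frac{1-\varepsilon^2}{1+\varepsilon/\varepsilon_*}\Big(1-\frac{\rho^{2i}}\delta\Big)P\ \le\ \hat P_i\ \le\ \frac{1-\varepsilon^2}{1-\varepsilon/\varepsilon_*}\,P. \tag{20}$$

*If $\varepsilon_*<\varepsilon<1$ and $\Xi_i=\varepsilon\hat G$, the matrices $\hat H_i$, $i\ge1$, cannot stay bounded with uniformly negative definite $ww$-blocks.*

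**Proof.** Let the labels $\pm$ refer to the exact iteration at the levels $\gamma_\pm^2=\gamma^2(1\mp\varepsilon)/(1\pm\varepsilon)$. Then

$$G\pm\varepsilon\hat G=(1\pm\varepsilon)G^\pm,\qquad \delta_\pm:=1-\frac{\gamma_*^2}{\gamma_\pm^2}=\delta\,\frac{1\mp\varepsilon/\varepsilon_*}{1\mp\varepsilon}.$$

If $\varepsilon<\varepsilon_*$, both levels exceed $\gamma_*$. By induction,

$$(1-\varepsilon)H_i^-\le\hat H_i\le(1+\varepsilon)H_i^+,\qquad (1-\varepsilon)P_i^-\le\hat P_i\le(1+\varepsilon)P_i^+ . \tag{21}$$

At each step, the first pair of inequalities gives the signs of the $uu$- and $ww$-blocks of $\hat H_i$. Monotonicity of $\operatorname{val}$ then gives the second pair.

By (11) and induction, the inverse of each exact iterate $P_i$, $i\ge1$, is a concave function of $t=\gamma^{-2}$ on $(0,\gamma_*^{-2})$. The same holds for the limit, which we write as $P(t)^{-1}$. For $t<t'<t''$ in this interval, concavity and positivity give

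$$P(t')^{-1}\ge\frac{t''-t'}{t''-t}\,P(t)^{-1}.$$

Letting $t''\uparrow\gamma_*^{-2}$ shows that $\delta P$ is nondecreasing in $\gamma$. Hence

$$\delta_+P^+\le\delta P\le\delta_-P^- .$$

Also $P^-\le P\le\kappa R$ and $\delta_-\ge\delta$, so (17) gives $P_i^-\ge(1-\rho^{2i}/\delta)P^-$. Substituting these bounds and $P_i^+\le P^+$ in (21) proves (20). When $1-\rho^{2i}/\delta<0$, the lower bound follows from $\hat P_i\ge0$.

If $\varepsilon>\varepsilon_*$ and $\Xi_i=\varepsilon\hat G$, then $\gamma_+<\gamma_*$, and $\hat H_i=(1+\varepsilon)H_i^+$ as long as the iteration is defined. If these matrices were bounded with uniformly negative definite $ww$-blocks, $P_i^+$ would increase to an admissible solution at level $\gamma_+$. This contradicts the definition of $\gamma_*$. □

## 4. $H_\infty$ controller design in finitely many iterations

### 4.1. Guarantees for the learned controller

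**Corollary 1.** *Assume that the GARE has an admissible solution, that $R>0$, and that $P\le\kappa R$ with $\kappa>1$. Consider the exact iteration (6).*

*(a) For $i\ge1$, let $\omega=n^2\kappa(\kappa-1)/i$. If $\gamma>\gamma_*$, one may instead take $\omega=\kappa\rho^{2i}/\delta$. Whenever $\omega<1$, the controller $u=L_{i+1}x$ is stabilizing, and its $L_2$ gain from $w$ to $(R^{1/2}x,u)$ is at most $\gamma/\sqrt{1-\omega}$.*

*(b) If the learned matrix satisfies $P_i\le\kappa_iR$ and $i>n^2\kappa_i$, then*

$$e_i\le\frac{n^2(\kappa_i-1)}{i-n^2\kappa_i}.$$

**Proof.** (a) Theorem 1 gives $P_{i+1}-P_i\le P-P_i\le\omega R$. For $u_k=L_{i+1}x_k$ and any $w_k$, the saddle-point inequality gives $z_k^\top H_{i+1}z_k\le x_k^\top P_{i+1}x_k$. Therefore

$$(1-\omega)(x_k^\top Rx_k+u_k^\top u_k)-\gamma^2w_k^\top w_k\le x_k^\top P_ix_k-x_{k+1}^\top P_ix_{k+1}.$$

Summing with $w=0$ shows that $x$ is square summable, which proves stability. Summing with $x_0=0$ gives the gain bound.

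(b) We have $1+e_1\le\kappa_i(1+e_i)$. Substitute this in $e_i\le n^2e_1/i$ and solve for $e_i$. □

Part (b) is a stopping rule that uses only $n$, $R$ and the learned matrix.

### 4.2. The F-16 autopilot

Consider the F-16 model of Al-Tamimi et al. (2007, Eqs. (42) and (43)), with $R=I$ and $\gamma=1$. The GARE solution printed there has largest eigenvalue about $27.96$, so we take $\kappa=28$.

With $u=0$, the disturbance excites only the first two states. That subsystem is stable and has nonnegative matrices, so its gain peaks at zero frequency. This gives

$$\gamma_*^2\le\|(I-A)^{-1}E\|^2\approx0.147 .$$

Hence $\delta>0.85$ and $\rho<0.9828$.

By (17), $P-P_i\le10^{-6}P$ for all $i\ge403$. By Corollary 1, every gain $L_i$ with $i\ge235$ stabilizes the aircraft and achieves an $L_2$ gain below $1.006$. These figures come from evaluating the bounds, not from simulation.

## 5. Conclusion

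We have given worst-case convergence rates for model-free Q-learning in linear quadratic zero-sum games. For a positive definite state weight and a positive attenuation margin, convergence is linear with an explicit optimal ratio that does not depend on the dimension. In that setting the threshold for tolerable critic errors is exactly $\delta/(2-\delta)$.

Without a margin, an admissible GARE solution still gives an $O(1/i)$ error. For a positive definite state weight, the exact worst-case reduction from the first iteration is $1-\pi_n(i)$.

We have not determined the best prefactor in the linear bound, nor a sharp linear rate for singular state weights.
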